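# On the Uniform Accuracy of Gradient Boosting and Its Implications for Shrinkage and Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted trees are routinely evaluated at individual covariate values, yet it has been unknown whether gradient boosting with greedy splits converges uniformly. We answer this question for least-squares boosting of decision stumps with one covariate. With a fixed learning rate $\nu$, the estimator is uniformly inconsistent for every nonconstant Hölder regression function, whatever the stopping rule. The same failure occurs in additive logistic boosting, for any number of covariates and trees of any fixed depth. With a polynomially small learning rate, the best worst-case uniform error over $\alpha$-Hölder functions has exact order $\nu+(\log\log n/n)^{\alpha/(2\alpha+2)}$, which is polynomially slower than the minimax rate. We also determine the best attainable exponent in every $L^q$ norm. It has phase transitions at $q=2$ and $q=2+2/\alpha$, and is minimax only for $q\le2$. Removing the variance normalization from the stumps, while keeping the learning rate small, restores the minimax uniform rate.

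## 1. Introduction

Gradient boosting (Friedman, 2001) is a standard method for tabular data, and its output is often inspected locally. A risk score is reported for one patient. The fitted curves of a boosted additive model are plotted, and their jumps and tails are given substantive interpretations (Lou et al., 2012; Caruana et al., 2015). These uses require accuracy throughout the support of the covariates, whereas the classical guarantees for boosting concern average error.

This paper asks whether the two usual tuning parameters, the learning rate and the number of rounds, can deliver uniform accuracy. We find two obstructions. First, an early tree creates a jump that later trees cannot remove, so the learning rate must vanish. Second, boosting fits the noise at the ends of the support before it fits fine structure in the middle, and this overfitting is never reversed. Matching upper bounds show that these two effects determine the uniform rate.

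Consider the regression model
$$y_i=\mu(x_i)+\varepsilon_i,\qquad x_1<\dots<x_n .$$
Least-squares boosting starts from $\hat\mu_0\equiv\bar y$. In round $m$, it fits a CART stump (Breiman et al., 1984) to the residuals $r_m=y-\hat\mu_m$. That is, it chooses the cut that minimizes the residual sum of squares and assigns each side its mean residual. It then adds $\nu$ times this stump to $\hat\mu_m$, where $\nu\in(0,1]$. Ties may be broken arbitrarily. There is no subsampling, binning, or minimum leaf size.

For Lipschitz $\mu$, our results say the following, up to logarithmic factors. The minimax uniform error is $n^{-1/3}$, but no tuning of boosting improves on $n^{-1/4}$. That rate is attained, and attaining it requires $\nu\lesssim n^{-1/4}$. Any tuning whose worst-case *root mean squared* error is polynomially smaller than $n^{-1/4}$ is not even uniformly consistent.

## 2. Homoskedastic Smooth Regression Model

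We use a favorable model, so that the lower bounds cannot be attributed to sparse covariates or heavy tails.

**Assumption 1.** The design is $x_i=(i-1/2)/n$. The errors are independent $N(0,\sigma^2)$, with $\sigma>0$. For fixed $\alpha\in(0,1]$ and $L>0$, the regression function belongs to
$$\mathcal H=\{\mu:[0,1]\to[-L,L]\ :\ |\mu(x)-\mu(x')|\le L|x-x'|^\alpha\}.$$

We identify functions with their values at the design points and write
$$\|v\|_q=\Big(\frac1n\sum_i|v_i|^q\Big)^{1/q},\qquad \|v\|_\infty=\max_i|v_i|.$$
With cuts placed at midpoints, the corresponding errors in $L^q[0,1]$ differ from these by at most $Ln^{-\alpha}$. The minimax rate over $\mathcal H$ is $n^{-\alpha/(2\alpha+1)}$ for $q<\infty$ and $(\log n/n)^{\alpha/(2\alpha+1)}$ for $q=\infty$ (Stone, 1982).

## 3. Boosted Stumps

The cut $j\in\{1,\dots,n-1\}$ separates $x_j$ from $x_{j+1}$. Define
$$S_j(v)=\sum_{i\le j}(v_i-\bar v),\qquad w_j=\sqrt{\frac{j(n-j)}n},\qquad \Lambda(v)=\max_j\frac{|S_j(v)|}{w_j}.$$
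The impurity gain of cut $j$ is $S_j(r_m)^2/w_j^2$. Boosting can therefore be written as
$$j_m\in\arg\max_j\frac{|S_j(r_m)|}{w_j},\qquad b_m=\frac{\nu S_{j_m}(r_m)}{w_{j_m}^2},\qquad \hat\mu_{m+1}(x_i)=\hat\mu_m(x_i)+b_m\Big(\mathbf 1(i\le j_m)-\frac{j_m}n\Big).\tag{1}$$
We call $\ell_m=\Lambda(r_m)$ the *level* of round $m$, and set $\tau(\ell)=\min\{m:\ell_m\le\ell\}$. Each round lowers the residual sum of squares by at least $\nu\ell_m^2$, so $\tau(\ell)$ is finite for every $\ell>0$.

Our first theorem shows that every iterate either underfits on average or overfits at the boundary.

**Theorem 3.1.** *Suppose Assumption 1 holds. Let $s=s_n\to\infty$ be integers with $s\le n^{1/(2\alpha+1)}/\log^5n$. There are $c>0$ and functions $\mu=\mu_n\in\mathcal H$ such that, with probability tending to one, simultaneously for all $\nu\in(0,1]$ and $m\ge0$,*
$$\|\hat\mu_m-\mu\|_1\ge c\,(ns)^{-\alpha/(2\alpha+2)}\qquad\text{or}\qquad \frac1s\sum_{i\le s}\big(\hat\mu_m(x_i)-\mu(x_i)\big)^2\ge\frac{\sigma^2}4 .$$

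The statement covers the whole boosting path, so it applies to cross-validation and even to an oracle that knows $\mu$. Take $s=\lceil\log n\rceil$. Then any tuning with root mean squared error $o_P((n\log n)^{-\alpha/(2\alpha+2)})$ along $\mu_n$ has uniform error at least $\sigma/2$, with probability tending to one.

### 3.1 Convergence Rates

Stopping earlier avoids the boundary problem at the price of interior bias. The next two theorems identify that price, including its iterated logarithm.

**Theorem 3.2.** *Suppose Assumption 1 holds. There are $c>0$ and functions $\mu=\mu_n\in\mathcal H$ such that*
$$\mathbb P\Bigg(\inf_{\nu\in(0,1]}\ \inf_{m\ge0}\|\hat\mu_m-\mu\|_\infty\ge c\Big(\frac{\log\log n}n\Big)^{\alpha/(2\alpha+2)}\Bigg)\to1.$$

**Theorem 3.3.** *Suppose Assumption 1 holds and $\nu\le n^{-\gamma}$ for a fixed $\gamma>0$. The following hold uniformly over $\mu\in\mathcal H$.*

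*(a) If $\ell=200\sigma\sqrt{\log\log n}$, then*
$$\|\hat\mu_{\tau(\ell)}-\mu\|_\infty=O_P\Bigg(\nu+\Big(\frac{\log\log n}n\Big)^{\alpha/(2\alpha+2)}\Bigg).$$

*(b) If $n^{-1/2}\le\ell/\sigma\le1$, then, simultaneously for all $i$, with $d_i=\min(i,n+1-i)$,*
$$|\hat\mu_{\tau(\ell)}(x_i)-\mu(x_i)|\le O_P(1)\Bigg\{\nu+\Big(\frac\ell{\sqrt n}\Big)^{\alpha/(\alpha+1)}+\min\Big(\sqrt{\log n},\ \frac{\log n}{\ell\sqrt{d_i}}\Big)\Bigg\}.$$

The stopping rule in (a) does not use $\alpha$ or $L$, and its constant has not been optimized. Part (b) shows where the difficulty lies. With $\nu\le n^{-1/3}$ and a suitable $\ell$, it gives the minimax uniform rate on every fixed interval $[\delta,1-\delta]$. Its stochastic term, however, grows as the inverse square root of the distance to the boundary.

The lower bounds rest on a monotonicity property: the residual variance among the first $s$ observations never increases, for any $s$. The upper bounds rest on a maximum principle for the partial sums of the residuals, which shows that the overshoots of successive greedy steps do not accumulate.

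### 3.2 Past Work

Consistency of boosting in average risk was established by Zhang and Yu (2005) and Bartlett and Traskin (2007), among others. Bühlmann and Yu (2003) obtained minimax rates with smoothing splines as base learners, where the algorithm is linear. Klusowski and Siegel (2023) determined the worst-case exponent of matching pursuit in Hilbert norm. Ki and Guntuboyina (2026) obtained nearly minimax $L^2$ rates for constrained least squares over tree ensembles. None of these results gives a uniform rate for greedy tree boosting.

The pointwise theory we know of changes the algorithm. Zhou and Hooker (2022) and Fang et al. (2026) average the trees and impose nonadaptivity conditions on their structures. Dombry and Duchamps (2026) study an infinitesimal limit with randomized trees. To our knowledge, Theorems 3.2 and 3.3 are the first matching uniform bounds for the recursion (1).

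For a single tree, the preference of CART for end cuts was noted by Breiman et al. (1984). Cattaneo, Klusowski and Tian (2022) showed that it rules out polynomial uniform rates; see also Cattaneo, Klusowski and Yu (2025) and Xu et al. (2026). From the 2022 paper we take the treatment of split statistics as standardized partial sums with Ornstein–Uhlenbeck correlations, and the use of Darling–Erdős asymptotics near the boundary. Its lower bounds do not transfer to boosting, which subtracts each fit and can revisit every cut. Indeed, Theorem 3.3 shows that boosting does achieve a polynomial rate.

As $\nu\to0$, boosting of univariate step functions follows a lasso path (Hastie et al., 2007), which is a form of total variation denoising (Mammen and van de Geer, 1997). Bounding a locally monotone fit by neighboring averages is familiar from that literature (Davies and Kovac, 2001); Zhang and Chatterjee (2023) give elementwise bounds for the fused lasso. Our analysis works directly at positive $\nu$, which is needed to obtain the sharp dependence on the learning rate.

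### 3.3 Minimax Rates in Other Norms

Define
$$r(\alpha,q)=\begin{cases}\dfrac{\alpha}{2\alpha+1},&1\le q\le2,\\[2mm] \dfrac{2\alpha}{2\alpha+2+q\alpha},&2\le q\le2+2/\alpha,\\[2mm] \dfrac\alpha{2\alpha+2},&2+2/\alpha\le q\le\infty.\end{cases}$$

**Corollary 3.4.** *Suppose Assumption 1 holds. For each $q\ge1$ there are thresholds $\ell=\ell(n)$ such that, if $\nu\le n^{-1/3}$, then uniformly over $\mathcal H$,*
$$\|\hat\mu_{\tau(\ell)}-\mu\|_q=O_P\big(n^{-r(\alpha,q)}\log^{3/2}n\big).$$
*For each $q>2$ there are $c>0$ and $\mu_n\in\mathcal H$ such that, with probability tending to one,*
$$\inf_{\nu,m}\|\hat\mu_m-\mu_n\|_q\ge c\,n^{-r(\alpha,q)}/\log n.$$

The range $q\le2$ is included for comparison; there the minimax lower bound applies to every data-driven tuning. For every $q>2$, boosting loses a polynomial factor.

## 4. Inconsistency with a Fixed Learning Rate

In practice $\nu$ is usually a constant, such as $0.1$. This causes a separate failure, which occurs in the interior and requires no specially constructed regression function. Let $\Phi$ denote the standard normal distribution function.

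**Theorem 4.1.** *Suppose Assumption 1 holds with a fixed nonconstant $\mu$. There are $c,C>0$, not depending on $n$ or $\nu$, such that, uniformly in $\nu\in(0,1]$,*
$$\mathbb P\Big(\inf_{m\ge0}\|\hat\mu_m-\mu\|_\infty\ge c\nu-Ln^{-\alpha}\Big)\ge2\Phi(-C\nu)-o(1).$$

The first stump creates a jump of order $\nu$. It places the jump between two responses that differ in the same direction. A later stump can reduce the jump only when the jump already exceeds that difference.

For fixed $\nu$, the probability in Theorem 4.1 is bounded away from zero, and it tends to one if $\nu\to0$. Together with Theorems 3.2 and 3.3, this shows that for $\nu\le n^{-\gamma}$ the worst-case uniform error of optimally stopped boosting has exact order
$$\nu+\Big(\frac{\log\log n}{n}\Big)^{\alpha/(2\alpha+2)}.$$

### 4.1 Deeper Trees and Several Covariates

With binary responses, the obstruction holds much more generally.

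**Definition (additive logistic boosting).** Start from a constant score $F_0$, and write $\hat\pi_m=(1+e^{-F_m})^{-1}$. In round $m$, form working responses
$$z_i=\frac{y_i-\hat\pi_m(\mathbf x_i)}{\omega_i}$$
with weights $\omega_i=1$ (gradient steps) or $\omega_i=\hat\pi_m(\mathbf x_i)(1-\hat\pi_m(\mathbf x_i))$ (Newton steps; Friedman et al., 2000). Choose one covariate by any rule and grow a tree on it. Each split must minimize, and strictly reduce, the weighted squared error in its node. Leaves output weighted means. Add $\nu$ times the tree to $F_m$.

**Theorem 4.2.** *Let $(\mathbf x_i,y_i)\in[0,1]^p\times\{0,1\}$ be i.i.d., with continuous covariate marginals. Suppose $\pi(\mathbf x)=\mathbb P(y=1\mid\mathbf x)$ is a continuous map from $[0,1]^p$ to $(0,1)$, and that $\mathbb E[y\mid x_k]$ is nonconstant for some $k$. Suppose the first tree has between $2$ and $J$ leaves, and uses either covariate $k$ or the covariate with the best root split. Then there is $c>0$, depending only on the distribution, such that*
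$$\mathbb P\Big(\inf_{m\ge1}\ \sup_{\mathbf x\in[0,1]^p}|\hat\pi_m(\mathbf x)-\pi(\mathbf x)|\ge c\nu/J\Big)\to1.$$

Later trees may have unlimited depth. The proof extends the observation of Fayyad and Irani (1992) that optimal cuts fall between opposite labels: across such a pair, the fitted jump can only grow. A fitted additive curve therefore retains a jump of order $\nu/J$, however smooth the truth and however large the sample.

## 5. Unnormalized Stumps

The boundary obstruction comes from the factor $w_j$, which favors cuts near the ends. Define *unnormalized boosting* by replacing $w_j$ with $\sqrt n/2$ in (1) and in the definition of $\ell_m$. This amounts to fitting a multiple of a $\pm1$-valued stump and then recentering. The resulting split criterion is the covariance criterion that Zhang and Ma (2026) study for single trees.

**Theorem 5.1.** *Suppose Assumption 1 holds and $\nu\le n^{-\gamma}$ for a fixed $\gamma>0$. Let $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}$ and $\ell=\sigma\log n/(\sqrt n\,\epsilon_n)$. Then unnormalized boosting satisfies, uniformly over $\mathcal H$,*
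$$\|\hat\mu_{\tau(\ell)}-\mu\|_\infty=O_P(\nu+\epsilon_n).$$

With $\nu\le\epsilon_n$, this is the minimax uniform rate, including its logarithmic factor. The estimator is still a sum of greedily chosen stumps, and each round costs the same as before.

## 6. Conclusion

Uniform consistency of boosted stumps requires a vanishing learning rate. Even then, the best uniform rate is $(\log\log n/n)^{\alpha/(2\alpha+2)}$, and tuning for mean squared error can destroy uniform consistency altogether. Small steps with unnormalized stumps remove both problems.

The exact rates are proved for one covariate, equispaced design, and Gaussian errors. Theorem 4.2 allows general designs and deeper trees, but each tree uses a single covariate. We do not treat trees with interactions, subsampling, or binning.

## Appendix A. Proofs

By rescaling, take $\sigma=1$. Put $\beta=\alpha/(\alpha+1)$, so that $\alpha(1-\beta)=\beta$. We write $|v|$ for the Euclidean norm and take $n$ sufficiently large. The constants $c,C$ may change from line to line.

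By a union bound, the event
$$\mathcal E=\Big\{\Big|\sum_{i\in I}\varepsilon_i\Big|\le3\sqrt{|I|\log n}\ \text{ for every index interval }I\Big\}$$
has probability tending to one. We also use the following consequence of Darling and Erdős (1956):
$$\frac1{\sqrt{2\log\log s}}\ \max_{j\le s}\frac{|\varepsilon_1+\dots+\varepsilon_j|}{\sqrt j}\to1\quad\text{in probability as }s\to\infty.\tag{2}$$
Applying (2) from both ends, with $w_j^2\ge\min(j,n-j)/2$ and $\bar\varepsilon=O_P(n^{-1/2})$, gives
$$\mathbb P\big(\Lambda(\varepsilon)\le3\sqrt{\log\log n}\big)\to1.\tag{3}$$

Set $S_0=S_n=w_0=w_n=0$. The vector $\phi_j=(\mathbf 1_{\le j}-j/n)/w_j$ has unit length, and $\langle v,\phi_j\rangle=S_j(v)/w_j$. Round $m$ adds $\pm\nu\ell_m\phi_{j_m}$ to the fit. For $j\le u$, define the correlation
$$\rho(j,u)=\rho(u,j)=\sqrt{\frac{j(n-u)}{u(n-j)}}.$$
For cuts $t\le j$ and for $j\le u\le n$,
$$\rho(t,j)\rho(j,u)=\rho(t,u),\qquad 1-\rho(j,u)^2=\frac{n(u-j)}{u(n-j)}.\tag{4}$$

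### A.1 Lower Bounds for Boosted Stumps

Let $Q_s$ be the orthogonal projection that centers the first $s$ coordinates and sets the others to zero.

**Lemma A.1.** *For every $s\le n$, the sequence $|Q_sr_m|^2$ is nonincreasing. If $j_m\le s/4$, it decreases in round $m$ by at least $\nu\ell_m^2/4$.*

*Proof.* Write $j=j_m$. If $j\ge s$, then $Q_s\phi_j=0$. Otherwise
$$Q_s\phi_j=\frac{\mathbf 1_{\le j}-(j/s)\mathbf 1_{\le s}}{w_j}.$$
With $\rho=\rho(j,s)=jw_s/(sw_j)$, this vector has squared length $1-\rho^2$. By symmetry suppose $S_j(r_m)>0$. Since $j$ is a maximizer,
$$\langle r_m,Q_s\phi_j\rangle=\frac{S_j(r_m)-(j/s)S_s(r_m)}{w_j}\ge\ell_m(1-\rho).$$
As $\nu\le1$,
$$|Q_sr_{m+1}|^2-|Q_sr_m|^2\le-2\nu\ell_m^2(1-\rho)+\nu^2\ell_m^2(1-\rho^2)\le-\nu\ell_m^2(1-\rho)^2 .$$
Finally, $\rho^2\le j/s$. ∎

**Lemma A.2.** *If $y=u+v$ with $\Lambda(u)\le\ell/2$, then $|\hat\mu_m-\hat\mu_0|\le2|v|$ for all $m\le\tau(\ell)$.*

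*Proof.* Put $G=\hat\mu_m-\hat\mu_0$ and $T=\sum_{k<m}\nu\ell_k$. The vector $G$ is centered, and $|\langle u,G\rangle|\le\ell T/2$. Hence
$$\ell T\le\sum_{k<m}\nu\ell_k^2\le|r_0|^2-|r_m|^2=2\langle y,G\rangle-|G|^2\le\ell T+2|v||G|-|G|^2 .$$
Thus $|G|\le2|v|$. ∎

**Lemma A.3.** *Let $n^{-1/(4\alpha+2)}\log^2n\le\ell\le\sqrt{\log n}$. There is $\mu\in\mathcal H$, vanishing on $[0,1/4]$, such that on $\mathcal E$,*
$$\|\hat\mu_m-\mu\|_1\ge c(\ell/\sqrt n)^\beta\qquad\text{for all }\nu\in(0,1]\text{ and }m\le\tau(\ell).$$

*Proof.* For an integer $d$, put $A=(L/2\pi)(d/n)^\alpha$. Choose the largest $d$ with $3Ad/\sqrt n\le\ell/4$. Then $d\to\infty$, $d=o(n)$, and $A\asymp(\ell/\sqrt n)^\beta$. With $n_0=\lceil n/4\rceil$, set
$$\mu(x)=A\sin\frac{2\pi(nx-n_0)}d\quad\text{for }n_0\le nx\le n_0+d\lfloor n/(3d)\rfloor,$$
and $\mu=0$ elsewhere. This function belongs to $\mathcal H$.

Over each period its design values sum to zero, and their squares sum to $A^2d/2$. Thus $\|\mu\|_1\ge\|\mu\|_2^2/A\ge A/8$. Also $|S_j(\mu)|\le Ad$, and $S_j(\mu)=0$ unless $n/4\le j\le3n/4$. It follows that $\Lambda(\mu)\le3Ad/\sqrt n\le\ell/4$.

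We next decompose the noise. Put $\kappa=\ell^2/(1152\log n)$. In the left half of the sample, divide each range $2^k\le i<2^{k+1}$ into at most $3/\kappa$ consecutive blocks of length at most $\max(1,\kappa2^k)$. Do the same in the right half, counting from the right end. Let $v$ replace $\varepsilon$ by its block means. There are $O(\kappa^{-1}\log n)$ blocks, so on $\mathcal E$,
$$|v|^2\le C\ell^{-2}\log^3n .$$
At block boundaries, $S_j(\varepsilon-v)=0$. For a cut inside a block $I$, we have $|S_j(\varepsilon-v)|\le6\sqrt{|I|\log n}$ and $w_j^2\ge|I|/(2\kappa)$. Therefore $\Lambda(\varepsilon-v)\le\ell/4$.

Lemma A.2, with $u=\mu+\varepsilon-v$, now gives
$$\|\hat\mu_m\|_1\le|\bar\varepsilon|+\frac{2|v|}{\sqrt n}\le\frac{C\log^{3/2}n}{\ell\sqrt n}=o(A).$$
The last step uses the lower bound on $\ell$ and the identity $(1-\beta)/(1+\beta)=1/(2\alpha+1)$. ∎

**Proof of Theorem 3.1.** Set $\ell=1/(8\sqrt s)$ and take $\mu$ from Lemma A.3. The first alternative holds for $m\le\tau=\tau(\ell)$.

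At time $\tau$, we have $|r_{\tau,i}|\le\ell(w_i+w_{i-1})\le2\ell\sqrt i$. Hence $|Q_sr_\tau|\le\sqrt s/4$. By Lemma A.1, the same bound holds for all $m\ge\tau$. With probability tending to one, $|Q_s\varepsilon|\ge3\sqrt s/4$. Since $\hat\mu_m-\mu=\varepsilon-r_m$, we obtain $|Q_s(\hat\mu_m-\mu)|\ge\sqrt s/2$, which implies the second alternative. The events used do not depend on $\nu$. ∎

**Proof of Theorem 3.2.** Set $s=\lfloor e^{\sqrt{\log n}}\rfloor$ and $\ell=\frac13\sqrt{\log\log s}$, so that $\ell\asymp\sqrt{\log\log n}$. Take $\mu$ from Lemma A.3. The required bound then holds for $m\le\tau=\tau(\ell)$.

For $j<s$, let $e_j=(\mathbf 1_{\le j}-(j/s)\mathbf 1_{\le s})/\sqrt j$. Then $|e_j|\le1$ and $Q_se_j=e_j$. By (2), with probability tending to one, some $j<s$ has $|\langle\varepsilon,e_j\rangle|\ge3\ell$. On the other hand, $|\langle r_\tau,e_j\rangle|\le2\ell$. Because $\mu$ vanishes on the first $4s$ points, $Q_sr_0=Q_s\varepsilon$, and so
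$$\ell\le|Q_s(r_0-r_\tau)|\le\sum_{k<\tau:\ j_k<s}\nu\ell_k .$$
Every level in this sum exceeds $\ell$. Lemma A.1, applied to the first $4s$ points, gives for all $m\ge\tau$
$$|Q_{4s}\varepsilon|^2-|Q_{4s}r_m|^2\ge\ell^2/4\ge1 .$$
With probability tending to one, $|Q_{4s}\varepsilon|\le3\sqrt s$. It follows that
$$2\sqrt s\,\|\hat\mu_m-\mu\|_\infty\ge|Q_{4s}\varepsilon|-|Q_{4s}r_m|\ge\frac1{6\sqrt s}.$$
Thus the error after time $\tau$ is at least $1/(12s)$, which decays more slowly than any power of $n$. ∎

### A.2 Upper Bounds for Boosted Stumps

Lemmas A.4–A.7 apply both to the CART weights and to the constant weights $w_0=\dots=w_n=\sqrt n/2$. In both cases $w$ is concave, $|r_m|^2-|r_{m+1}|^2\ge\nu\ell_m^2$, and $\ell_m\le|r_m|$. Moreover,
$$w_{4j}\le2w_j\ \text{ for }j\le n/4,\qquad 0.86\le\frac{w_i}{w_t}\le1.12\ \text{ for }|i-t|\le\frac{\min(t,n-t)}4.\tag{5}$$

For $s<t<u$, define the height of the partial sums above their chord:
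$$H_v(s,t,u)=S_t(v)-\frac{(u-t)S_s(v)+(t-s)S_u(v)}{u-s}=\frac{(t-s)(u-t)}{u-s}\big(\bar v_{(s,t]}-\bar v_{(t,u]}\big).$$
Here $\bar v_I$ is the mean over the indices in $I$. Set $H_v=0$ when $t\in\{s,u\}$, and write $H_m=H_{r_m}$.

We need three facts. First, for $s<t\le j<u$, direct calculation gives
$$H_v(s,t,u)=H_v(s,t,j)+\frac{t-s}{j-s}H_v(s,j,u).\tag{6}$$
Second, $|S_i(r_m)|\le\ell_mw_i$ with equality at $j_m$. Concavity of $w$ therefore implies
$$b_mH_m(s,j_m,u)\ge0\qquad\text{for all }s\le j_m\le u.\tag{7}$$
Third, $H_{m+1}(s,t,u)=H_m(s,t,u)-b_m\Gamma_{s,u}(t,j_m)$, where
$$\Gamma_{s,u}(t,j)=\frac{(\min(t,j)-s)(u-\max(t,j))}{u-s}\,\mathbf 1(s<j<u).$$

**Lemma A.4 (maximum principle).** *Fix a cut $t$ and rounds $k\le m$. Let $D:\{0,\dots,n\}\to[0,\infty)$. Suppose that, whenever $k\le i<m$ and both $t$ and $j_i$ lie in $(s,u)$,*
$$|b_i|\,\Gamma_{s,u}(t,j_i)\le\begin{cases}D(u)-D(j_i),&j_i\ge t,\\ D(s)-D(j_i),&j_i<t.\end{cases}$$
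*Then, for either sign $\varsigma$ and all $s\le t\le u$,*
$$\varsigma H_m(s,t,u)\le\max_{s\le s'\le t\le u'\le u}\varsigma H_k(s',t,u')+D(s)+D(u).$$

*Proof.* Call the maximum $R(s,u)$. It is nonnegative and increases with the interval, so we may assume $s<t<u$. We induct over rounds, simultaneously for all $s$ and $u$.

Round $i$ can increase the left side only if $j=j_i\in(s,u)$ and $\varsigma b_i<0$. In that case (7) gives $\varsigma H_i(s,j,u)\le0$. If $j\ge t$, then (6) and the induction hypothesis give
$$\varsigma H_i(s,t,u)\le\varsigma H_i(s,t,j)\le R(s,u)+D(s)+D(j).$$
The step adds at most $D(u)-D(j)$, as required. The case $j<t$ is symmetric. ∎

**Lemma A.5.** *Suppose $\nu\le1/12$ and $k<m$. Then $\ell_m\le3\ell_k$. Moreover, with $a=\nu\max_{k\le i<m}\ell_i$,*
$$\operatorname{sign}(b_k)\,S_{j_k}(r_m)\ge-4aw_{j_k}.\tag{8}$$

*Proof.* The steps in question satisfy $|b_i|\le a/w_{j_i}$. For constant weights, Lemma A.4 applies with $D(x)=a|x-t|/w_t$.

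For CART weights, it applies with $D(x)=2aw_t(1-\rho(t,x))$. Indeed, for $t\le j<u$, (4) gives
$$\Gamma_{s,u}(t,j)\le\frac{t(u-j)}u=w_tw_j\rho(t,j)\big(1-\rho(j,u)^2\big)\le2w_tw_j\big(\rho(t,j)-\rho(t,u)\big),$$
and the case $j<t$ follows by reflection.

In both cases $D(0)+D(n)=4aw_t$. Taking $(s,u)=(0,n)$ yields
$$\varsigma S_t(r_m)\le\max_{s'\le t\le u'}\varsigma H_k(s',t,u')+4aw_t .$$
By concavity, the maximum is at most $2\ell_kw_t$. Thus $\ell_m\le2\ell_k+4\nu\max_{k\le i<m}\ell_i$, and induction gives $\ell_m\le3\ell_k$. For $t=j_k$ and $\varsigma=-\operatorname{sign}(b_k)$, the maximum is zero by (7). This gives (8). ∎

Let $M^2$ be the largest average of $y_i^2$ over an initial or final segment of the sample. By the strong law of large numbers, $M=O_P(1)$ uniformly over $\mathcal H$.

**Lemma A.6.** *Every step satisfies $|b_m|\le6\nu M$. If $j=j_m\le n/4$, then*
$$|H_m(0,j,4j)|\ge\ell_mw_j/2.\tag{9}$$

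*Proof.* We have $|H_m(0,j,4j)|\ge\ell_m(w_j-w_{4j}/4)$, so (9) follows from (5).

For CART weights and $j\le n/4$, combine (9), the Cauchy–Schwarz inequality, and Lemma A.1:
$$|S_j(r_m)|\le2|H_m(0,j,4j)|\le2\sqrt j\,|Q_{4j}r_m|\le2\sqrt j\,|Q_{4j}y|\le4jM.$$
Since $w_j^2\ge3j/4$, this gives $|b_m|\le6\nu M$. The case $j\ge3n/4$ is symmetric. In all remaining cases, including constant weights, $w_j\ge0.4\sqrt n$ and $|b_m|\le\nu|r_0|/w_j\le3\nu M$. ∎

Let $E_v[s,u]$ be the maximum of $|H_v|$ over triples in $[s,u]$. Fix any $B\ge6\nu M$. Lemma A.4, with $k=0$ and $D(x)=B|x-t|$, shows that for every $m$,
$$E_{r_m}[s,u]\le E_y[s,u]+B(u-s).\tag{10}$$

**Lemma A.7 (local averaging).** *Suppose $\nu\le1/100$ and put $\theta=1/(50\nu)$. Let $N$ be the least positive integer with $\ell\theta^N\ge\ell_0$, and let $\tau=\tau(\ell)$. Let $h$ be a positive integer.*

*(i) Suppose $13h\le t\le(n+1)/2$ and $E_y[t-3h,t+3h]+6Bh\le\ell w_t/8$. Then*
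$$|\hat\mu_\tau(x_t)-\bar y_{(t-h,t]}|\le3N\ell w_t/h.$$

*(ii) Suppose $h\le n/4$ and $E_y[0,4j]+4Bj\le\ell w_j/2$ for all $1\le j\le h$. Then, for all $t\le h$,*
$$|\hat\mu_\tau(x_t)-\bar y_{(0,h]}|\le\ell w_h/h.$$

*Proof.* For (ii), (9) and (10) show that no cut $j\le h$ is used before time $\tau$. The fit is therefore constant on $(0,h]$. Its mean residual there is at most $\ell w_h/h$ in absolute value.

For (i), note that the ratio bound in (5) applies throughout $[t-3h,t+3h]$. By (10), all chord heights in this window are at most $\ell w_t/8$ in absolute value, in every round.

Divide the rounds before $\tau$ into the $N$ epochs
$$\tau(\lambda\theta)\le m<\tau(\lambda),\qquad \lambda=\ell,\ \ell\theta,\ \dots,\ \ell\theta^{N-1}.$$
By Lemma A.5, the levels within an epoch satisfy $\ell_m>\lambda$ and $\nu\ell_m\le3\nu\theta\lambda=0.06\lambda$.

We claim that, within one epoch, all steps with cuts in $[t-h,t+h]$ have the same sign. Otherwise there are rounds $k<k'$ with such cuts $j,j'$ and, by symmetry, $b_k>0>b_{k'}$. By (8) and (5),
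$$S_j(r_{k'})\ge-0.27\lambda w_t .$$
Let $u=2j'-j$, which lies in $[t-3h,t+3h]$. The chord bound at the midpoint $j'$ gives
$$S_j(r_{k'})\le2S_{j'}(r_{k'})-S_u(r_{k'})+\frac{\ell w_t}4\le-\ell_{k'}(2w_{j'}-w_u)+\frac{\ell w_t}4\le-0.35\lambda w_t .$$
This contradiction proves the claim.

The increment $G$ of the fit over an epoch is thus monotone on $(t-h,t+h]$. It is also the difference of two residual vectors. Hence
$$|G_t-\bar G_{(t-h,t]}|\le|\bar G_{(t,t+h]}-\bar G_{(t-h,t]}|=\frac2h|H_G(t-h,t,t+h)|\le\frac{\ell w_t}{2h}.$$
Sum over the epochs. The mean of $r_\tau$ on $(t-h,t]$ is at most $2.12\,\ell w_t/h$ in absolute value, and $N/2+2.12\le3N$. ∎

**Proof of Theorem 3.3.** Fix $M_0$, work on $\mathcal E\cap\{M\le M_0\}$, and set $B=6\nu M_0$. The probability of this event can be made arbitrarily close to one. Since $\ell_0\le M_0\sqrt n$, $\ell\ge n^{-1/2}$, and $\nu\le n^{-\gamma}$, the number $N$ in Lemma A.7 is bounded. By reflection it suffices to treat $t\le(n+1)/2$, where $t/3\le w_t^2\le t$.

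We will use the following estimate of the signal. Suppose $K\ge1$, $\eta\ge K\{B+(\ell/\sqrt n)^\beta\}$, and $w\le\sqrt n/2$. A window $[s,u]$ of length $d\le200\ell w/\eta$ satisfies $d/n\le100(\ell/\sqrt n)^{1-\beta}$. Therefore
$$\operatorname{osc}_{(s,u]}\mu\le C\eta/K,\qquad E_\mu[s,u]+Bd\le C\ell w/K,\tag{11}$$
where $C$ does not depend on $K$. Below, $K$ is a sufficiently large constant.

*(a)* By (3), we may assume $\Lambda(\varepsilon)\le\ell/60$. Concavity then gives $|H_\varepsilon(s,i,u)|\le\ell w_i/30$ for every triple. Put
$$\eta=K\{B+(\ell/\sqrt n)^\beta\},\qquad t_0=\lceil(13\ell/\eta)^2\rceil .$$
Then $t_0\to\infty$ and $t_0=o(n)$.

For $t\ge t_0$, take $h=\lfloor\ell w_t/\eta\rfloor$, so that $1\le h\le t/13$. By (11), (5), and the noise bound, Lemma A.7(i) applies. For $j\le t_0$, we have $4j\le4\sqrt{t_0j}\le200\ell w_j/\eta$ and $E_\varepsilon[0,4j]\le\ell w_j/15$. Thus Lemma A.7(ii) applies with $h=t_0$.

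In either case, $\hat\mu_\tau(x_t)$ is within $C\eta$ of the mean of $y$ on a block $(s,u]$ containing $t$. By (11), $\mu$ varies by at most $C\eta$ on this block. The noise average satisfies
$$|\bar\varepsilon_{(s,u]}|\le|\bar\varepsilon|+\Lambda(\varepsilon)\frac{w_s+w_u}{u-s}\le C\eta .$$
This proves (a).

*(b)* Put
$$\eta=K\Big\{B+\Big(\frac\ell{\sqrt n}\Big)^\beta+\frac{\log n}{\ell w_t}\Big\},\qquad h=\lfloor\ell w_t/\eta\rfloor.$$
Then $h\le\ell^2w_t^2/(K\log n)\le t/13$. Suppose $h\ge1$. On $\mathcal E$,
$$E_\varepsilon[t-3h,t+3h]\le3\sqrt{6h\log n}\le C\ell w_t/\sqrt K.$$
Together with (11), this verifies the hypothesis of Lemma A.7(i). The noise average on the block is at most $3\sqrt{\log n/h}\le C\eta$. The error at $x_t$ is therefore at most $C\eta$.

We also always have
$$|\hat\mu_\tau(x_t)-\mu(x_t)|\le|\varepsilon_t|+|r_{\tau,t}|\le3\sqrt{\log n}+2\ell w_t.\tag{12}$$
If $h=0$, then $\eta$ exceeds both $\ell w_t$ and $\log n/(\ell w_t)$, so (12) is again at most $C\eta$. Finally, if $\ell w_t\le\sqrt{\log n}$, then (12) is at most $5\sqrt{\log n}$. These bounds give (b). ∎

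**Proof of Corollary 3.4.** Note that $2/\beta=2+2/\alpha$. For $2\le q\le2/\beta$, take $\ell=n^{1/2-2/(2+q\beta)}$ in Theorem 3.3(b). Then
$$(\ell/\sqrt n)^\beta=(n\ell^2)^{-1/q}=n^{-r(\alpha,q)},$$
and
$$\frac1n\sum_i\min\Big(\sqrt{\log n},\frac{\log n}{\ell\sqrt{d_i}}\Big)^q\le\frac{(\log n)^{q/2+1}}{n\ell^2}\sum_i\frac1{d_i}\le\frac{C(\log n)^{q/2+2}}{n\ell^2}.$$
This proves the upper bound in that range. For $q<2$, use the bound for $q=2$. For $q>2/\beta$, use Theorem 3.3(a).

For $q>2$, Theorem 3.1 and Jensen's inequality bound the error of every iterate below by
$$c\min\{(ns)^{-\beta/2},(s/n)^{1/q}\}.$$
Take $s=\lceil n^{(2-q\beta)/(2+q\beta)}\rceil$ if $q<2/\beta$, and $s=\lceil\log n\rceil$ otherwise. The first choice is admissible because its exponent is smaller than $1/(2\alpha+1)$ when $q>2$. ∎

### A.3 Inconsistency with a Fixed Learning Rate

**Lemma A.8.** *Suppose cut $j$ minimizes the weighted squared error of responses $z_i$ in a node $(s,u]$, with child means $m_L>m_R$. Put $z^*=(m_L+m_R)/2$. Then every block $(s',j]$ in the node has weighted mean at least $z^*$, and every block $(j,u']$ in the node has weighted mean at most $z^*$. The inequalities reverse if $m_L<m_R$.*

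*Proof.* The claim is clear for an entire child. Otherwise move $(s',j]$ to the right child, keeping the two fitted values unchanged. The loss changes by
$$2(m_L-m_R)\sum_{s'<i\le j}\omega_i(z_i-z^*),$$
which must be nonnegative by optimality. The other side is symmetric. ∎

Apply the lemma both to the two leaves adjacent to a cut and to the two observations adjacent to it. For a tree of any depth grown on one covariate, we obtain:

> **(13)** If the tree strictly decreases across cut $j$, then $z_j\ge z_{j+1}$. If it strictly increases, then $z_j\le z_{j+1}$.

**Proof of Theorem 4.1.** Because $\mu$ is continuous and nonconstant, $\Lambda(\mu)\ge c\sqrt n$. Also $|S_j(\mu)|/w_j\le2Lw_j$ for every $j$. By (3), with probability tending to one,
$$\ell_0\ge c\sqrt n,\qquad w_{j_0}\ge c\sqrt n,\qquad |r_0|\le C\sqrt n .$$
On this event, $|b_0|\ge c_1\nu$, and every step using the cut $j_0$ has $|b_m|\le C_1\nu$, for constants $0<c_1\le C_1$.

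Let $\varsigma=\operatorname{sign}(b_0)$, and define
$$\Delta_m=\varsigma\big(\hat\mu_m(x_{j_0})-\hat\mu_m(x_{j_0+1})\big),\qquad Z=\varsigma(y_{j_0}-y_{j_0+1}).$$
Only steps at $j_0$ change $\Delta_m$. By (13), such a step can decrease it only if $\Delta_m\ge Z$. Therefore
$$\Delta_m\ge\min(c_1\nu,\ Z-C_1\nu)\qquad\text{for all }m\ge1.$$
If $Z\ge2C_1\nu$, each of these iterates has uniform error at least $(c_1\nu-Ln^{-\alpha})/2$. The constant fit $\hat\mu_0$ has error bounded away from zero.

It remains to bound $\mathbb P(Z\ge2C_1\nu)$. Fix a cut $j$ and a sign $\varsigma'$. Condition on $y_j+y_{j+1}$ and on all other responses. The variable $Z'=\varsigma'(y_j-y_{j+1})$ remains normal, with variance $2$ and mean $O(n^{-\alpha})$.

Among the partial sums $S_i(y)$, only $S_j(y)$ depends on $Z'$, and $\varsigma'S_j(y)$ increases with $Z'$. Thus, up to a null set, the event $\{j_0=j,\ \varsigma=\varsigma'\}$ has the form $\{Z'>z_0\}$. By (13), $z_0\ge0$. Consequently, for $x\ge0$,
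$$\mathbb P(Z'\ge x\mid Z'>z_0)\ge\mathbb P(Z'\ge x\mid Z'>0)=2\Phi(-x/\sqrt2)+o(1),$$
uniformly in $j$ and $x$. Averaging over the conditioning, and summing over $j$ and $\varsigma'$, completes the proof. ∎

**Proof of Theorem 4.2.** In the first round the weights are equal. The working responses are an increasing affine function of the labels, with slope at least one.

Since $\mathbb E[y\mid x_k]$ is nonconstant, some fixed threshold on covariate $k$ has positive population impurity gain. The selected root split does at least as well on the sample, and its gain is at most $n(m_L-m_R)^2/4$. Hence there is $\delta\in(0,1)$ such that $|m_L-m_R|\ge\delta$ with probability tending to one. The leaf values then span a range of at least $\delta$, so the first tree has a jump of size at least $\delta/J$ at some cut. By symmetry suppose it decreases there.

The first-round working responses take only two values, and the midpoint $z^*$ in Lemma A.8 lies strictly between them. The observations immediately to the left and right of this cut therefore have labels $1$ and $0$, respectively.

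In every later round, the working response of the left observation is positive and that of the right observation is negative. By (13), no tree on this covariate increases across the cut. Trees on other covariates do not affect the jump. Thus every $F_m$ with $m\ge1$ has a jump of at least $\nu\delta/J$ across the same hyperplane.

Since $\operatorname{logit}\pi$ is continuous, $\sup|F_m-\operatorname{logit}\pi|\ge\nu\delta/(2J)$. Since $\operatorname{logit}\pi$ is also bounded, this implies $\sup|\hat\pi_m-\pi|\ge c\nu/J$. ∎

### A.4 Unnormalized Stumps

**Proof of Theorem 5.1.** Work on $\mathcal E\cap\{M\le M_0\}$, with $B=6\nu M_0$ and $w=\sqrt n/2$. As before, $N$ is bounded. The choice of $\ell$ gives
$$(\ell/\sqrt n)^\beta=\epsilon_n,\qquad \frac{\log n}{\ell w}=2\epsilon_n .$$
Put $\eta=K(B+2\epsilon_n)$ and $h=\lfloor\ell w/\eta\rfloor$. Then $h\to\infty$, $h=o(n)$, and $h\log n\le\ell^2w^2/K$.

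On any window of length at most $52h$, estimate (11) applies, and
$$E_\varepsilon\le3\sqrt{52h\log n}\le C\ell w/\sqrt K .$$
For large $K$, Lemma A.7(i) therefore applies when $13h\le t\le(n+1)/2$. Lemma A.7(ii), with $13h$ in place of $h$, covers $t\le13h$. Reflection covers the remaining points.

Each fitted value is thus within $C\eta$ of the mean of $y$ over a block that contains its design point and has length $h$ or $13h$. On that block $\mu$ varies by at most $C\eta$, and the noise average is at most $3\sqrt{\log n/h}\le C\eta$. ∎
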